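# A short proof for the dimension test in Fourier transform inverse regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Weng and Yin (2018) showed that the dimension test statistic of Fourier transform inverse regression has a weighted chi-square limit. We give a short, self-contained proof. The setting is a random sample, predictors with a finite nonsingular covariance matrix, and fixed frequencies that recover the inverse regression space. The proof traps the statistic between the squared norms of two projections of one matrix, and then applies the central limit theorem. It uses no perturbation theorem, no delta method and no rate of convergence for the sample covariance matrix. The same argument handles a categorical predictor when the levels share a covariance matrix, and there it corrects the published number of chi-square terms.

**KEYWORDS** Dimension test; Fourier transform; Inverse regression; Weighted chi-square distribution

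## 1. Introduction

In sufficient dimension reduction (Li 1991; Cook 1998), a predictor $\mathbf X\in\mathbb R^p$ is replaced by a few linear combinations that retain its information about a response $\mathbf Y\in\mathbb R^q$. Inverse regression looks for these combinations in $\mathcal S_{\mathrm E(\mathbf Z|\mathbf Y)}$, the smallest subspace that contains $\mathrm E(\mathbf Z\mid\mathbf Y)$ almost surely, where $\mathbf Z$ is the standardised predictor. The Fourier transform (FT) approach (Zhu, Zhu and Wen 2010; Weng and Yin 2018) spans this space by the columns of a matrix $\Psi$ of trigonometric moments. Its dimension is tested by summing the smallest squared singular values of an estimate $\hat\Psi$. The main theorem of Weng and Yin (2018), their Proposition 2.2, gives the weighted chi-square limit of this statistic.

The central step in such a theorem is to replace the small singular values of $\hat\Psi$ by its block on the two null spaces of $\Psi$. Weng and Yin, working in the framework of Cook (1998), write this replacement as an equality, although it is valid only asymptotically. Bura and Cook (2001) and Bura and Yang (2011) obtain it from the limit theorem for singular values of Eaton and Tyler (1994). Robin and Smith (2000) analyse characteristic roots, and Al-Sadoon (2017) develops a plug-in principle for estimators of null spaces.

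Two earlier arguments are closest to ours. The shortest we know is that of Portier and Delyon (2014, Proposition 6). It starts from a central limit theorem for the whole matrix, expresses the statistic through the estimated left and right singular projections, and controls the perturbation of both. Chen and Fang (2019) start, as we do, from the minimum principle of Fan (1949). They compute a second-order directional derivative and apply a second-order delta method, which also covers ranks below the hypothesised one.

The limit law is therefore known, and our contribution is its proof. (A) We compare the minimising projection with one competitor, and so obtain the replacement step from an inequality that holds for every matrix. (B) This inequality needs only consistency of $\hat\Psi$ and a root-$n$ bound along the null space of $\Psi$. Slutsky's theorem then disposes of the standardisation, and the limiting covariance is read off from a single sample mean. (C) The same inequality gives the limit for the partial FT statistic under a common covariance matrix, with a correction to Proposition 3.1 of Weng and Yin (2018).

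Section 2 describes the estimator and states the main result and the inequality. Section 3 treats a categorical predictor, and Section 4 compares the argument with earlier ones. The Appendix contains the proofs.

## 2. Methodology

### 2.1. Estimation method

Let $(\mathbf y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf Y,\mathbf X)$. Throughout this section, $\mathbf X$ has mean $\boldsymbol\mu$ and a finite nonsingular covariance matrix $\Sigma$, and $\mathbf Z=\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu)$. Fix frequencies $\boldsymbol\omega_1,\dots,\boldsymbol\omega_t\in\mathbb R^q$ and put

$$
\mathbf F=(\cos\boldsymbol\omega_1^{\mathrm T}\mathbf Y,\ \sin\boldsymbol\omega_1^{\mathrm T}\mathbf Y,\ \dots,\ \cos\boldsymbol\omega_t^{\mathrm T}\mathbf Y,\ \sin\boldsymbol\omega_t^{\mathrm T}\mathbf Y)^{\mathrm T},\qquad Q=\mathrm E(\mathbf F).
$$

Write $\mathbf z_i$ and $\mathbf f_i$ for the values of $\mathbf Z$ and $\mathbf F$ at observation $i$. Let $\hat{\mathbf z}_i=\hat\Sigma^{-1/2}(\mathbf x_i-\bar{\mathbf x})$, where a bar denotes a sample mean and $\hat\Sigma$ is the sample covariance matrix. We ignore the event that $\hat\Sigma$ is singular, since its probability tends to zero. The FT matrix and its estimate are the $p\times 2t$ matrices

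$$
\Psi=\mathrm E(\mathbf Z\mathbf F^{\mathrm T}),\qquad \hat\Psi=\frac1n\sum_{i=1}^n\hat{\mathbf z}_i\mathbf f_i^{\mathrm T}.
$$

### 2.2. Property of covering

We say that the frequencies *cover* if the columns of $\Psi$ span $\mathcal S_{\mathrm E(\mathbf Z|\mathbf Y)}$. This is part of the setting of Weng and Yin's theorem, whose limiting covariance is defined through a decomposition of $\Psi$ with $\dim\mathcal S_{\mathrm E(\mathbf Z|\mathbf Y)}$ positive singular values. For completeness we record the known reason that it can be arranged (Weng and Yin 2018, Proposition 2.1; see also Yin and Li 2011).

**Proposition 2.1:** *If the sequence $\boldsymbol\omega_1,\boldsymbol\omega_2,\dots$ is dense in $\mathbb R^q$, then its first $t$ terms cover for all sufficiently large $t$.*

Independent draws from a nondegenerate normal distribution are almost surely dense. When frequencies are drawn independently of the data, the results below apply conditionally on them.

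### 2.3. Testing methods for dimension

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $\hat\Psi\hat\Psi^{\mathrm T}$. The statistic for testing dimension $m$ is

$$
\hat\Lambda_m=n\sum_{j=m+1}^p\hat\lambda_j .
$$

If $\Psi$ has rank $d$, write its singular value decomposition as

$$
\Psi=\Gamma_1D\Phi_1^{\mathrm T},\tag{1}
$$

where $D$ is a $d\times d$ positive diagonal matrix and $(\Gamma_1,\Gamma_0)$ and $(\Phi_1,\Phi_0)$ are orthogonal matrices. Thus $\Gamma_0^{\mathrm T}\Psi=0$ and $\Psi\Phi_0=0$.

**Proposition 2.2 (Weng and Yin 2018):** *In the setting of Section 2.1, let $d=\dim\mathcal S_{\mathrm E(\mathbf Z|\mathbf Y)}$. Suppose that the frequencies cover, $p>d$ and $2t>d$. Then*

$$
\hat\Lambda_d\ \Rightarrow\ \sum_{i=1}^{(p-d)(2t-d)}\lambda_iC_i ,
$$

*where $\Rightarrow$ denotes convergence in distribution, the $C_i$ are independent $\chi^2_1$ variables, and the $\lambda_i$ are the eigenvalues of*

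$$
\Omega=\mathrm{Cov}\{\Phi_0^{\mathrm T}(\mathbf F-Q)\otimes\Gamma_0^{\mathrm T}\mathbf Z\}.\tag{2}
$$

The original statement assumes $2t>d+1$. The matrix (2) may be singular. It is Weng and Yin's $\Omega$ in closed form, after correction of a sign misprint; the Remark in the Appendix verifies this.

The proof rests on the following inequality, in which $\|\cdot\|$ is the Frobenius norm.

**Lemma 2.3:** *Let $\Psi$ be any $p\times r$ matrix of rank $d<\min(p,r)$, decomposed as in (1). Let $\sigma$ be its smallest positive singular value, with $1/\sigma=0$ if $d=0$. For every $p\times r$ matrix $M$, the sum $L$ of the $p-d$ smallest eigenvalues of $MM^{\mathrm T}$ satisfies*

$$
\bigl|\,L-\|\Gamma_0^{\mathrm T}M\Phi_0\|^2\,\bigr|\ \le\ \frac3\sigma\,\|M-\Psi\|\,\|M\Phi_0\|^2 .\tag{3}
$$

Related results in numerical analysis include the expansion of Stewart (1984) for a small singular value and the global bound of Vu, Chunikhina and Raich (2021) for the truncated singular value decomposition. The useful feature of (3) is that the squared factor involves only $M\Phi_0$. For $M=\hat\Psi$ this factor is $O_p(n^{-1})$, so $\hat\Psi-\Psi$ only has to tend to zero.

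## 3. Partial central subspace

Now sample independently from $(\mathbf Y,\mathbf X,W)$, where $W$ has levels $k=1,\dots,K$ with probabilities $\pi_k>0$ (Chiaromonte, Cook and Li 2002). Given $W=k$, suppose that $\mathbf X$ has mean $\boldsymbol\mu_k$ and a finite nonsingular covariance matrix $\Sigma$ that does not depend on $k$. Put $\mathbf Z=\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu_W)$.

Level $k$ has $n_k$ observations and $t_k$ fixed frequencies, with trigonometric vector $\mathbf F_k$. Let $Q_k=\mathrm E(\mathbf F_k\mid W=k)$ and $\Psi_k=\mathrm E(\mathbf Z\mathbf F_k^{\mathrm T}\mid W=k)$. Compute $\hat\Psi_k$ within level $k$, centring at the level mean and standardising by the pooled covariance matrix $\hat\Sigma$. Set $T=\sum_kt_k$ and

$$
\Psi^W=(\sqrt{\pi_1}\,\Psi_1,\dots,\sqrt{\pi_K}\,\Psi_K),\qquad
\hat\Psi^W=(\sqrt{n_1/n}\,\hat\Psi_1,\dots,\sqrt{n_K/n}\,\hat\Psi_K).
$$

Define $\hat\Lambda^W_m$, $\Gamma_0$ and $\Phi_0$ from these matrices as in Section 2.3. Let $\mathbf H\in\mathbb R^{2T}$ have $k$th block $\pi_k^{-1/2}\,1\{W=k\}(\mathbf F_k-Q_k)$.

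**Proposition 3.1:** *In this setting, let $d=\operatorname{rank}\Psi^W<\min(p,2T)$. Then*

$$
\hat\Lambda_d^W\ \Rightarrow\ \sum_{i=1}^{(p-d)(2T-d)}\lambda_iC_i ,
$$

*where the $C_i$ are independent $\chi_1^2$ variables and the $\lambda_i$ are the eigenvalues of $\Omega^W=\mathrm{Cov}(\Phi_0^{\mathrm T}\mathbf H\otimes\Gamma_0^{\mathrm T}\mathbf Z)$.*

Under the linearity and coverage conditions of Weng and Yin (2018), $d$ is the dimension of the partial central subspace. Their Proposition 3.1 has $(p-d)(2T-Kd)$ terms. That count is too small in general, as the following example shows.

**Example 3.2:** Let $X_1,X_2,\epsilon$ be independent standard normal variables and $Y=X_1+\epsilon$. Let $W$ be independent of them, with two equally likely levels, and use the single frequency $\omega=1$ in each level. Then

$$
\Psi_1=\Psi_2=\begin{pmatrix}0&e^{-1}\\0&0\end{pmatrix}.
$$

Linearity and coverage hold, with $p=K=T=2$ and $d=1$, and so does their condition $2T>Kd+1$.

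Here $\Gamma_0^{\mathrm T}\mathbf Z=\pm X_2$ is independent of $\mathbf H$. Hence $\Omega^W=\Phi_0^{\mathrm T}\operatorname{diag}(\Delta,\Delta)\Phi_0$, where $\Delta$ is the covariance matrix of $(\cos Y,\sin Y)^{\mathrm T}$. The support of this vector is the whole unit circle, so $\Delta$ is positive definite. The limit therefore has three positive weights, whereas $(p-d)(2T-Kd)=2$. No choice of two weights gives the same law, because the decay of the Laplace transform $\prod_i(1+2s\lambda_i)^{-1/2}$ as $s\to\infty$ determines the number of positive weights.

## 4. Discussion

The complete proof of Proposition 2.2 consists of Lemma 2.3 and one centring identity. Beyond elementary linear algebra, it uses the law of large numbers, the central limit theorem, Slutsky's theorem and the continuous mapping theorem.

In comparison with Weng and Yin (2018), the replacement step is proved, while the joint limit of three sample means and its block covariance matrix are no longer needed. Neither is the root-$n$ rate for $\hat\Sigma$ used in their expansion, which second moments alone do not guarantee.

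In comparison with Portier and Delyon (2014), the right singular subspace is never estimated, no result on the perturbation of eigenprojections is invoked, and no limit law for the whole of $\hat\Psi$ is required. In comparison with Chen and Fang (2019), nothing is differentiated. Because (3) is deterministic and holds for all $M$, there is also no need to separate the sample eigenvalues or to choose eigenvectors measurably.

## References

Al-Sadoon, M.M. (2017), 'A Unifying Theory of Tests of Rank', *Journal of Econometrics*, 199, 49–62.

Bura, E., and Cook, R.D. (2001), 'Extending Sliced Inverse Regression: The Weighted Chi-squared Test', *Journal of the American Statistical Association*, 96, 996–1003.

Bura, E., and Yang, J. (2011), 'Dimension Estimation in Sufficient Dimension Reduction: A Unifying Approach', *Journal of Multivariate Analysis*, 102, 130–142.

Chen, Q., and Fang, Z. (2019), 'Improved Inference on the Rank of a Matrix', *Quantitative Economics*, 10, 1787–1824. arXiv:1812.02337.

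Chiaromonte, F., Cook, R.D., and Li, B. (2002), 'Sufficient Dimension Reduction in Regressions with Categorical Predictors', *The Annals of Statistics*, 30, 475–497.

Cook, R.D. (1998), *Regression Graphics*, New York: Wiley.

Eaton, M.L., and Tyler, D.E. (1994), 'The Asymptotic Distribution of Singular Values with Applications to Canonical Correlations and Correspondence Analysis', *Journal of Multivariate Analysis*, 50, 238–264.

Fan, K. (1949), 'On a Theorem of Weyl Concerning Eigenvalues of Linear Transformations I', *Proceedings of the National Academy of Sciences*, 35, 652–655.

Li, K.C. (1991), 'Sliced Inverse Regression for Dimension Reduction', *Journal of the American Statistical Association*, 86, 316–327.

Luo, Y., Han, R., and Zhang, A.R. (2021), 'A Schatten-$q$ Low-rank Matrix Perturbation Analysis via Perturbation Projection Error Bound', *Linear Algebra and its Applications*, 630, 225–240. arXiv:2008.01312.

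Portier, F., and Delyon, B. (2014), 'Bootstrap Testing of the Rank of a Matrix via Least-squared Constrained Estimation', *Journal of the American Statistical Association*, 109, 160–172. Numbering as in arXiv:1301.0768.

Robin, J.-M., and Smith, R.J. (2000), 'Tests of Rank', *Econometric Theory*, 16, 151–175.

Stewart, G.W. (1984), 'A Second Order Perturbation Expansion for Small Singular Values', *Linear Algebra and its Applications*, 56, 231–235.

Vu, T., Chunikhina, E., and Raich, R. (2021), 'Perturbation Expansions and Error Bounds for the Truncated Singular Value Decomposition', *Linear Algebra and its Applications*, 627, 94–139. arXiv:2009.07542.

Weng, J., and Yin, X. (2018), 'Fourier Transform Approach for Inverse Dimension Reduction Method', *Journal of Nonparametric Statistics*, 30, 1049–1071.

Yin, X., and Li, B. (2011), 'Sufficient Dimension Reduction Based on an Ensemble of Minimum Average Variance Estimators', *The Annals of Statistics*, 39, 3392–3416.

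Zhu, L.P., Zhu, L.X., and Wen, S.Q. (2010), 'On Dimension Reduction in Regressions with Multivariate Responses', *Statistica Sinica*, 20, 1291–1307.

## Appendix

**Proof of Proposition 2.1:** Let $m(\mathbf Y)=\mathrm E(\mathbf Z\mid\mathbf Y)$. The column space of $\Psi=\mathrm E\{m(\mathbf Y)\mathbf F^{\mathrm T}\}$ lies in $\mathcal S_{\mathrm E(\mathbf Z|\mathbf Y)}$ and increases with $t$, so it is eventually constant. Let $v$ be orthogonal to this final space. The continuous function $\boldsymbol\omega\mapsto\mathrm E\{e^{\mathrm i\boldsymbol\omega^{\mathrm T}\mathbf Y}v^{\mathrm T}m(\mathbf Y)\}$ vanishes on a dense set, hence everywhere. A finite signed measure is determined by its Fourier transform, so $v^{\mathrm T}m(\mathbf Y)=0$ almost surely. Thus $v$ is orthogonal to $\mathcal S_{\mathrm E(\mathbf Z|\mathbf Y)}$. ■

**Proof of Lemma 2.3:** If $d=0$, both terms on the left of (3) equal $\|M\|^2$. Let $d\ge1$, and put $\varepsilon=\|M-\Psi\|$ and $B=M\Phi_0=(M-\Psi)\Phi_0$.

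Fan's principle says that $L$ is the minimum of $\|PM\|^2$ over orthogonal projections $P$ of rank $p-d$. Indeed, if $MM^{\mathrm T}$ has eigenvalues $\ell_j$ and orthonormal eigenvectors $u_j$, then $\|PM\|^2=\sum_j\ell_j\|Pu_j\|^2$. The weights $\|Pu_j\|^2$ lie in $[0,1]$ and sum to $p-d$, so the sum is least when $P$ projects onto the eigenvectors of the $p-d$ smallest eigenvalues.

Let $P_1$ attain the minimum. Let $P_2$ be an orthogonal projection of rank $p-d$ that annihilates the $d$ columns of $M\Phi_1$. Since $\|PM\|^2=\|PM\Phi_1\|^2+\|PB\|^2$,

$$
\|P_1B\|^2\le\|P_1M\|^2=L\le\|P_2M\|^2=\|P_2B\|^2\le\varepsilon^2 .\tag{A1}
$$

Let $P$ be either $P_1$ or $P_2$. By (A1),

$$
\sigma\|P\Gamma_1\|\le\|P\Gamma_1D\|=\|P\Psi\|\le\|PM\|+\varepsilon\le2\varepsilon .
$$

(For $P_1$, the bound on $\|P\Psi\|$ is a known projection error bound; see Luo, Han and Zhang 2021.) The projection $P_0=\Gamma_0\Gamma_0^{\mathrm T}$ has the same trace as $P$, which gives the standard identity $\|P-P_0\|^2=2\operatorname{trace}\{P(I-P_0)\}=2\|P\Gamma_1\|^2$. Therefore

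$$
\bigl|\,\|PB\|^2-\|\Gamma_0^{\mathrm T}B\|^2\bigr|
=\bigl|\operatorname{trace}\{B^{\mathrm T}(P-P_0)B\}\bigr|
\le\frac{2\sqrt2\,\varepsilon}{\sigma}\,\|B\|^2 .
$$

By (A1), $L$ lies between $\|P_1B\|^2$ and $\|P_2B\|^2$, so (3) follows. ■

**Proof of Proposition 2.2:** Let $S=n^{-1}\sum_i\mathbf z_i(\mathbf f_i-Q)^{\mathrm T}$. Its summands have mean $\Psi$, and they have finite second moments because $\mathbf F$ is bounded. Hence $\sqrt n(S-\Psi)\Rightarrow G$, a centred normal matrix whose entries have the same covariances as those of $\mathbf Z(\mathbf F-Q)^{\mathrm T}$.

By the law of large numbers, $\hat J=\hat\Sigma^{-1/2}\Sigma^{1/2}\to I$ in probability. The vectors $\hat{\mathbf z}_i=\hat J(\mathbf z_i-\bar{\mathbf z})$ sum to zero, so

$$
\hat\Psi=\hat J\{S-\bar{\mathbf z}(\bar{\mathbf f}-Q)^{\mathrm T}\}=\hat JS+O_p(n^{-1}).\tag{A2}
$$

Thus $\hat\Psi\to\Psi$ in probability. Since $\Psi\Phi_0=0$, Slutsky's theorem also gives

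$$
\sqrt n\,\hat\Psi\Phi_0=\hat J\sqrt n(S-\Psi)\Phi_0+o_p(1)\ \Rightarrow\ G\Phi_0 .
$$

By covering, $\Psi$ has rank $d$. Lemma 2.3 with $M=\hat\Psi$ now yields

$$
\hat\Lambda_d=\|\Gamma_0^{\mathrm T}\sqrt n\,\hat\Psi\Phi_0\|^2+o_p(1)\ \Rightarrow\ \|\Gamma_0^{\mathrm T}G\Phi_0\|^2 .
$$

Finally, $\operatorname{vec}(\Gamma_0^{\mathrm T}G\Phi_0)\sim N(0,\Omega)$, because $\operatorname{vec}(ab^{\mathrm T})=b\otimes a$. Expressing this vector in an orthonormal eigenbasis of $\Omega$ shows that its squared length is distributed as $\sum_i\lambda_iC_i$. ■

**Remark:** Weng and Yin define $\Omega=NA\tau A^{\mathrm T}N^{\mathrm T}$. Here $N=\Phi_0^{\mathrm T}\otimes\Gamma_0^{\mathrm T}\Sigma^{-1/2}$, and $\tau$ is the covariance matrix of the vector $\xi$ that stacks $\operatorname{vec}(\mathbf X\mathbf F^{\mathrm T})$, $\mathbf F$ and $\mathbf X$. The matrix of their linear expansion is

$$
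A=(I_{2pt},\ -I_{2t}\otimes\boldsymbol\mu,\ -Q\otimes I_p).
$$

Their display of $A$ omits the two minus signs, which are present in the expansion itself. Now $A\xi$ differs from $\operatorname{vec}\{(\mathbf X-\boldsymbol\mu)(\mathbf F-Q)^{\mathrm T}\}$ by a constant. So $NA\xi$ differs by a constant from the vector in (2), and the two definitions agree.

**Proof of Proposition 3.1:** Let $\mathbf h_i$ be the value of $\mathbf H$ at observation $i$, and now put $S=n^{-1}\sum_i\mathbf z_i\mathbf h_i^{\mathrm T}$. Since $\mathrm E(\mathbf Z\mathbf H^{\mathrm T})=\Psi^W$ and $\mathbf H$ is bounded, $\sqrt n(S-\Psi^W)\Rightarrow G$, a centred normal matrix with the covariances of $\mathbf Z\mathbf H^{\mathrm T}$.

Let $R$ be block diagonal with $k$th block $(n\pi_k/n_k)^{1/2}I_{2t_k}$, so that $R-I=O_p(n^{-1/2})$. The means of $\mathbf Z$ and $\mathbf F_k-Q_k$ over the observations in level $k$ are both $O_p(n^{-1/2})$. Applying the identity in (A2) within each level therefore gives $\hat\Psi^W=\hat JSR+O_p(n^{-1})$, where again $\hat J=\hat\Sigma^{-1/2}\Sigma^{1/2}\to I$ in probability. Hence $\hat\Psi^W\to\Psi^W$ in probability and, since $\Psi^W\Phi_0=0$,

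$$
\sqrt n\,\hat\Psi^W\Phi_0=\sqrt n(S-\Psi^W)\Phi_0+\Psi^W\sqrt n(R-I)\Phi_0+o_p(1).
$$

The right side is $O_p(1)$, and $\Gamma_0^{\mathrm T}$ annihilates its second term. Lemma 2.3 gives $\hat\Lambda_d^W\Rightarrow\|\Gamma_0^{\mathrm T}G\Phi_0\|^2$. The vector $\operatorname{vec}(\Gamma_0^{\mathrm T}G\Phi_0)$ has $(p-d)(2T-d)$ coordinates and distribution $N(0,\Omega^W)$, and diagonalising $\Omega^W$ completes the proof. ■
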